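# No regret with arbitrary information

Claude

*Autonomous unpublished manuscript*

**Abstract:**

A decision maker receives signals that may be late, noisy and dependent on the entire history. We find a necessary and sufficient condition on the signals for Blackwell's theorem on convex sets to hold uniformly over all dimensions and all payoffs, including payoffs that depend on his observations. The condition is that, after rare exploration, the outcomes at two random dates are nearly uncorrelated given what he knows. When his actions affect neither signals nor states, the optimal rate equals the optimal regret against two advisers, up to an absolute constant. When the signals are also deterministic, a reconstruction game determines this rate up to a logarithmic factor. These results concern expected error at a known horizon. We also show that, when actions affect neither signals nor states, internal regret can be made arbitrarily small almost surely in every problem if and only if the empirical distribution of outcomes can be estimated consistently.

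*Journal of Economic Literature* classification numbers: C72, C73, D81, D83

Keywords: Regret-free, approachability, information structure, delay, imperfect monitoring.

## 1 Introduction

### 1.1 Regret-free strategies

A decision maker (DM) who acts repeatedly has no regret if, in the long run, no rule from a given list would have served him better. Hannan [9] showed that this can be guaranteed against any sequence of states of nature. Blackwell [4] showed more generally that an average vector payoff can be steered to a convex set whenever every mixed state has a response inside the set. Both assumed that each state is observed as soon as it occurs.

Lagziel and Lehrer [13] asked what remains of these guarantees when the DM gets only late and noisy signals, each of which may depend on the whole history. They gave a sufficient condition: by time $n+o(n)$ the DM can identify $n$ past states with high probability. This condition is not necessary. A DM who sees every state through a fixed amount of noise identifies none of them, and can still avoid regret [26]. Our aim is to find out what information is needed, and how much it is worth.

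### 1.2 Main results

Theorem 1 treats arbitrary signals. They may depend on the DM's actions, and nature may react to these actions. Imagine an auditor who tells the DM the outcome of one randomly chosen past date. Blackwell's theorem holds, uniformly over dimensions and over payoffs that depend on the DM's observations, exactly when rare exploration makes this audit useless for predicting the present. In that case the theorem holds for every set of payoff vectors, in any normed space, that obeys a uniform martingale law of large numbers.

The other results concern *passive* structures, in which the DM's choices affect neither signals nor states.

- **One number governs the rates (Theorem 2).** Let $\rho_n$ be the optimal average regret against two advisers. The optimal Euclidean approachability rate lies between $\rho_n/2$ and $4\rho_n$. The expected regret against each of $K$ advisers can be kept below $\lceil\log_2K\rceil\rho_n$. This is sharp up to a factor $\log\log K$, so the familiar $\sqrt{\log K}$ law can fail.
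- **Deterministic signals have an effective horizon (Theorem 3).** This class includes state-dependent delay, censoring and aggregation. A game in which the DM reconstructs past outcomes determines $\rho_n$ up to a logarithm. It also yields a number $N$ such that, up to a factor $\log N$, the perfect-monitoring bound for $N$ stages holds for every payoff set.
- **Internal regret requires only frequencies (Theorem 4).** Strategies that are $\varepsilon$-internal regret free exist, in all finite decision problems and for all $\varepsilon>0$, if and only if the empirical distribution can be estimated consistently. External regret can vanish in all problems without this.

Theorems 1–3 concern expected error at a horizon known to the DM. Their strategies come from the minimax theorem, and we make no claim of efficiency. Their lower bounds use payoffs that depend on the DM's observations, as the payoff of a rival strategy does. Theorem 4 concerns fixed payoffs and almost sure convergence. We do not characterize the structures that permit no external regret for a single fixed payoff function.

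### 1.3 No-regret and approachability

The closest earlier work is [13]. Other results on imperfect information treat particular kinds of signals. In partial monitoring, a signal depends only on the current action and state, and the theory is well developed [23, 19, 18, 14]. In delayed online learning, reports about single stages arrive late [25, 11, 27, 24]. For delays that vary over time, the matching lower bound in [16] covers non-increasing delay sequences. Cesa-Bianchi, Gentile and Mansour [5] allow reports that aggregate several stages. We know of no earlier necessary and sufficient condition, or matching rates, for general history-dependent signals.

Regret against a list of strategies was studied by Lehrer [15]. Under perfect monitoring, approachability and regret minimization reduce to each other [2], although not always at the same rate for a given instance [7]. Theorem 2 compares worst-case rates under one fixed information structure.

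Several of our tools are borrowed. Replacing nature by a prior through the minimax theorem is standard [10, 1, 21, 14], and the uniform martingale law is that of [22]. Random audits as a measure of posterior correlation appear in [17, 20], and the passage from pairs to larger sets of variables appears in [3]. Sampling a few dates is the idea behind label-efficient prediction [6]. We also use Grothendieck's inequality, Dudley's chaining, Slepian–Wolf random binning, Lepski's selection rule, the folklore binary tree of two-adviser strategies, and the link between internal regret and calibration [8].

### 1.4 Structure of the paper

Section 2 describes the model and states Theorem 1, which is proved in Section 3. Section 4 is about rates of convergence. Section 5 turns to internal and external regret with fixed payoffs. Three technical proofs are in the Appendix.

## 2 Regret-free strategies

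### 2.1 The model

Let $I$, $J$ and $M$ be finite sets of actions, states and outcomes. Each state $j$ determines a lottery $y(j)\in\Delta(M)$, and payoffs depend on the state only through this lottery. We assume that $y$ is not constant. In the leading case $M=J$ and $y(j)$ is the $j$-th unit vector.

An *information structure* consists of finite signal sets $S_t$ and maps
$$\psi_t:(I\times J)^t\times S_1\times\dots\times S_{t-1}\to\Delta(S_t).$$
Delay needs no separate notation, since the signal at stage $t$ can list all the reports that arrive then. The signaling and delay functions of [13] are thus a special case.

Stage $t=1,\dots,n$ has three steps.

1. Nature sends a message $c_t$ from a finite set. It may represent a context or the advice of experts.
2. The DM chooses $p_t\in\Delta(I)$ and a side decision $b_t\in B$. Simultaneously, nature chooses $j_t$.
3. An action $i_t$ is drawn from $p_t$, and a signal $s_t$ is drawn from $\psi_t$.

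Nature observes past messages, states and actions, and nothing else. A strategy $\tau$ of nature is a lottery over its finitely many pure strategies. The DM's *record* is $h_t=(c_1,i_1,s_1,\dots,s_{t-1},c_t)$. A strategy $\sigma$ of the DM is a finite lottery over maps from records to pairs $(p,b)$.

We write $y_t=y(j_t)$. The Euclidean norm is $|\cdot|$, and $|\cdot|_1$ is the sum of the absolute values of the entries of a vector or matrix. The notation $O(\cdot)$ hides only absolute constants.

**Definition 1.** *A structure is* passive *if $|I|=1$, so that all of the DM's choices are side decisions. It is* deterministic *if it is passive and each $s_t$ is a function of $j_1,\dots,j_t$.*

### 2.2 Approachability problems

Let $D$ be a symmetric subset of the unit ball of a real normed space $X$.

**Definition 2.** *A* problem with payoffs in $D$ *consists of a message set, a set $B$, a closed convex set $C\subset X$, and payoffs $x_t(h,p,b,m)\in D$, extended linearly from $m\in M$ to $\Delta(M)$. We require Blackwell's condition in its dual form:*
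$$\text{for every } t,\ h \text{ and } q\in\Delta(M) \text{ there is } (p,b) \text{ with } x_t(h,p,b,q)\in C. \tag{1}$$
*With $\bar x_n=\frac1n\sum_tx_t(h_t,p_t,b_t,y_t)$, the* error *of the problem is $\inf_\sigma\sup_\tau\mathbf E\,\mathrm{dist}(\bar x_n,C)$. Let $\mathcal E_n(D)$ be the supremum of the error over all such problems. We write $\mathcal E_n$ when $D$ is the unit ball of $\ell_2$.*

Blackwell's games are the case of a single message, a single side decision, and payoffs that are bilinear and do not depend on $t$ or $h$. External regret, internal regret and regret against a list of strategies are obtained by letting $x$ be a vector of regrets and $C$ the non-positive orthant.

**Definition 3.** *Let*
$$r_D(k)=\sup\mathbf E\Big\|\frac1k\sum_{a=1}^k\big(w_a-\mathbf E[w_a\mid\mathcal G_{a-1}]\big)\Big\|,$$
*where the supremum is over all filtrations and all adapted sequences $w_1,\dots,w_k$ that take finitely many values in $D$. The set $D$ is* learnable *if $r_D(k)\to0$.*

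This is the standard bound on the error after $k$ perfectly monitored stages [21, 22]. For the Euclidean ball, $r_D(k)\le k^{-1/2}$. For the unit ball of $\ell_\infty^K$, $r_D(k)\le\sqrt{2\log(2K)/k}$.

### 2.3 The main result

Fix $\tau$. The conditional law of $j_1,\dots,j_t$ given $h_t$ does not depend on $\sigma$, or on the result of the DM's lottery, because the probabilities of his own actions cancel in Bayes' rule. So $\tau$ alone determines the forecast and its error,
$$q_t=\mathbf E[y_t\mid h_t],\qquad \xi_t=y_t-q_t,$$
as well as the matrices $\mathrm{Cov}(y_u,y_t\mid h_t)$ for $u<t$. In the leading case, $|\mathrm{Cov}(y_u,y_t\mid h_t)|_1$ is the expected $\ell_1$-change in the forecast when an auditor reveals $j_u$.

A *plan* is a map from records to $\Delta(I)$. Suppose that the DM intended to follow the plan $\pi$ but follows $\pi'$. Let $\mathrm{dev}$ be the fraction of stages at which $\pi'(h_t)\ne\pi(h_t)$, and let
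$$V=\frac1{n^2}\sum_{u<t\le n}\mathbf E\,|\mathrm{Cov}(y_u,y_t\mid h_t)|_1 .$$
Expectations here are under $(\pi',\tau)$.

**Definition 4.** *The* audit value *of the structure is*
$$\kappa_n=\sup_{\tau,\pi}\ \inf_{\pi'}\ \big(\mathbf E[\mathrm{dev}]+V\big),$$
*where the supremum also ranges over message sets.*

For a passive structure there is only one plan, and $\kappa_n=\sup_\tau V$.

**Theorem 1. (Main Theorem)** *For every information structure the following are equivalent.*

(i) $\kappa_n\to0$.

(ii) $\mathcal E_n\to0$.

(iii) $\mathcal E_n(D)\to0$ *for every learnable set $D$.*

*Moreover, for every $n$,*
$$\frac{\kappa_n}{6\sqrt{|M|}}\le\mathcal E_n\le2\kappa_n+\sqrt{2\kappa_n+1/n}.$$

A uniform version of the condition in [13] implies (i). Indeed, if all but $o(t)$ past states are identified at time $t$ with probability $1-o(1)$, then almost all the covariances are small with $\pi'=\pi$.

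### 2.4 Knowing the empirical distribution is not enough

**Example 1.** Let the structure be passive, with $J=M=\{0,1\}$. After each even stage $2t$ the DM is told $j_{2t-1}+j_{2t}$. He always knows the empirical distribution to within $O(1/n)$.

Let nature choose between $0101\dots$ and $1010\dots$ with equal probabilities. The two sequences produce the same signals, and any one state determines all the others. Every covariance matrix then has norm $1$, so $\kappa_n\ge(n-1)/2n$.

## 3 Blackwell's Approachability Theory with arbitrary information

Let $f=(f_t(h,m))$ be a family of vectors. For $v\in\mathbb R^M$ write $f_t(v)=\sum_mv(m)f_t(h_t,m)$, and define
$$Y(f)=\frac1n\sum_{t=1}^nf_t(\xi_t).$$
Under perfect monitoring this is an average of martingale differences. In general it is not, because the record does not reveal the past errors. The first lemma shows that nothing else can go wrong.

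**Lemma 1.** *The error of a problem with payoffs in $D$ equals $\sup_\tau\inf_\sigma\mathbf E\,\mathrm{dist}(\bar x_n,C)$. For every $\tau$ there is a plan $\pi$ with the following property. For every plan $\pi'$ there are a strategy that follows $\pi'$ and a $D$-valued family $f$ such that*
$$\mathrm{dist}(\bar x_n,C)\le2\,\mathrm{dev}+\|Y(f)\|.$$

**Proof.** The first claim is the minimax theorem, as nature has finitely many pure strategies. For the second, let $(\pi(h),b(h))$ be a response to $q_t$ as in (1). Let the DM play $(\pi'(h),b(h))$, and put $f_t(h,m)=x_t(h,\pi'(h),b(h),m)$. Then $\bar x_n=\frac1n\sum_tf_t(q_t)+Y(f)$. The vector $f_t(q_t)$ lies in $C$ when $\pi'(h_t)=\pi(h_t)$, and is within distance $2$ of $C$ otherwise. The claim follows from the convexity of $C$. ■

In the next two lemmas $\tau$ and $\pi'$ are fixed, and $W=\sqrt{2V+1/n}$.

**Lemma 2.** *If $f$ takes values in the unit ball of a Hilbert space, then $\mathbf E|Y(f)|^2\le W^2$.*

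**Proof.** Each diagonal term $\mathbf E|f_t(\xi_t)|^2$ is at most $1$. For $u<t$, the record $h_t$ determines $f_u$, $f_t$ and $q_u$, and $\mathbf E[\xi_t\mid h_t]=0$. Hence
$$\mathbf E\big[\langle f_u(\xi_u),f_t(\xi_t)\rangle\mid h_t\big]=\sum_{m,m'}\langle f_u(h_u,m),f_t(h_t,m')\rangle\,\mathrm{Cov}(y_u(m),y_t(m')\mid h_t).$$
This is at most $|\mathrm{Cov}(y_u,y_t\mid h_t)|_1$. Sum over all pairs. ■

In other norms we compare the DM with an imaginary one who receives $k$ audits. That DM faces a martingale of length $k$, and the audits are of little value when $W$ is small. The proof is in the Appendix.

**Lemma 3.** *If $f$ takes values in $D$ and $k\le n$, then*
$$\mathbf E\|Y(f)\|\le r_D(k)+2k/n+2|M|^{k/2}W.$$

**Proof of Theorem 1.** Given a problem and $\tau$, take $\pi$ from Lemma 1 and a plan $\pi'$ that nearly attains the infimum in Definition 4. Lemma 2 gives the upper bound on $\mathcal E_n$. Lemma 3 gives
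$$\mathcal E_n(D)\le2\kappa_n+r_D(k)+2k/n+2|M|^{k/2}\sqrt{2\kappa_n+1/n}.$$
Letting first $n$ and then $k$ tend to infinity shows that (i) implies (iii). Clearly (iii) implies (ii). It remains to prove the lower bound on $\mathcal E_n$.

Fix a message set, $\tau$ and $\pi$. We build a problem in which the DM is charged for deviating from $\pi$ and must compete with all audits at once. Work in the Euclidean space with coordinates $(u,m)$, $u\le n$, $m\in M$. Let $f_t(h,m')$ have $(u,m)$-coordinate
$$(n|M|)^{-1/2}\,\mathrm{sign}\,\mathrm{Cov}(y_u(m),y_t(m')\mid h_t=h)$$
for $u<t$, and $0$ for $u\ge t$. Its norm is at most $1$. The random vector $Z=n^{-1/2}(y_u(m))_{u,m}$ also has norm at most $1$. Under any plan,
$$\mathbf E|Y(f)|\ge\mathbf E\langle Z,Y(f)\rangle=V/\sqrt{|M|}. \tag{6}$$

Let $B$ be the unit ball of this space, and put $g_t(h,m)=f_t(h,m)-f_t(q_t)$. Define
$$x_t(h,p,b,m)=\tfrac14\Big(g_t(h,m),\ \langle b,g_t(h,m)\rangle-\mathbf 1_{p\ne\pi(h)}\Big),\qquad C=\{(v,w):|v|\le w\}.$$
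The payoffs have norm at most $1$. Condition (1) holds with $p=\pi(h)$ and with $b$ a unit vector in the direction of $g_t(h,q)$.

Consider any pure strategy of the DM, and let $\pi'$ be its plan. Against $\tau$ we have $\mathbf E\langle b_t,g_t(h_t,y_t)\rangle=0$. Since $\mathrm{dist}((v,w),C)\ge(|v|-w)/\sqrt2$, the bound on $\mathbf E|Y(f)|$ gives
$$\mathbf E\,\mathrm{dist}(\bar x_n,C)\ge\frac{\mathbf E|Y(f)|+\mathbf E[\mathrm{dev}]}{4\sqrt2}\ge\frac{V+\mathbf E[\mathrm{dev}]}{6\sqrt{|M|}}.$$
Take the infimum over strategies and then the supremum over $\tau$ and $\pi$. ■

## 4 Rates of convergence

All structures in this section are passive.

### 4.1 Two advisers determine the rate

An *adviser* is a family $g_t(h,m)\in[-1,1]$. It gives the payoff, under each outcome, of what he recommends after the record $h$. Facing $K$ advisers, the DM chooses $b_t\in\Delta(\{1,\dots,K\})$ and earns $\sum_kb_t(k)g^k_t(h_t,y_t)$. Let $R^k$ be the average payoff of adviser $k$ minus that of the DM. Since nature's messages are part of the record, this includes the usual model of prediction with expert advice.

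**Definition 5.** *Let $\rho_n$ be the supremum, over message sets and pairs of advisers, of $\inf_\sigma\sup_\tau\mathbf E\max\{R^1,R^2\}$.*

**Theorem 2.** *For every passive structure and every $n$:*

(i) $\rho_n/2\le\mathcal E_n\le4\rho_n$.

(ii) *Against any $K$ advisers, the DM can guarantee $\mathbf E R^k\le\lceil\log_2K\rceil\rho_n$ for every $k$ and $\tau$.*

*There is no bound of the form $o(\log K/\log\log K)\,\rho_n$ in* (ii) *that is valid for all passive structures.*

We use Grothendieck's inequality in the following form [12]. There is a constant $K_G<2$ such that, for every real matrix $(A_{\alpha\beta})$ and all vectors $v_\alpha,v'_\beta$ in the unit ball of a real Hilbert space,
$$\sum_{\alpha,\beta}A_{\alpha\beta}\langle v_\alpha,v'_\beta\rangle\le K_G\max_{\epsilon_\alpha,\epsilon'_\beta\in\{\pm1\}}\sum_{\alpha,\beta}A_{\alpha\beta}\epsilon_\alpha\epsilon'_\beta .$$

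**Proof of (i) and (ii).** Let $\gamma_n$ be the supremum of $\mathbf E|Y(f)|$ over message sets, strategies $\tau$ and families $f$ with values in $[-1,1]$. We prove
$$\gamma_n/2\le\rho_n\le2\mathcal E_n\le2K_G\gamma_n, \tag{7}$$
which implies (i).

Given $\tau$ and $f$, consider the two advisers $\pm\frac12(f_t(h,m)-f_t(q_t))$. Against $\tau$ every strategy earns $0$ in expectation, while the better adviser earns $|Y(f)|/2$. This is the first inequality.

The stage regrets against two advisers form a vector of norm at most $2$. With the non-positive orthant as target they satisfy (1). This gives the second inequality.

For the third, fix $\tau$. Index rows by plays $\omega$ and columns by triples $(t,h,m)$, and set
$$A_{\omega,(t,h,m)}=\tfrac1n\Pr(\omega)\,\mathbf 1_{h_t(\omega)=h}\ \xi_t(\omega)(m).$$
The maximum over signs is at most $\gamma_n$. Now take $v'_{(t,h,m)}=f_t(h,m)$, and let $v_\omega$ be a unit vector in the direction of $Y(f)(\omega)$. We obtain $\mathbf E|Y(f)|\le K_G\gamma_n$ for every $f$ with values in the Euclidean ball. Lemma 1 completes the proof of (7).

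To prove (ii), note that against two advisers the DM loses nothing by replacing his lottery with its mean. By compactness, some map from records to $\Delta(\{1,2\})$ therefore guarantees $\rho_n$. The resulting mixture is itself an adviser. Place the $K$ advisers at the leaves of a binary tree of depth $\lceil\log_2K\rceil$, combine the two children of each node in this way, and follow the root. Then $R^k$ is a sum of two-adviser regrets along the path to leaf $k$. ■

The last assertion of the theorem follows from the next example.

**Example 2.** Let $J=M=\{\pm1\}$, let $L\ge2$ be a power of two, and put $K=2^{L+2}$ and $n=L+2+K$. The first $L+2$ states encode an index $z\in\mathbb F_2^{L+2}$. The remaining $K$ stages are the *main* stages. Let $\chi_z(t)$ be the entry of a $K\times K$ Hadamard matrix in row $z$ and in the column of main stage $t$.

After stage $L+2$, chance draws $l$ uniformly from $\{1,\dots,L\}$ and a uniformly random linear map $\Lambda:\mathbb F_2^{L+2}\to\mathbb F_2^l$. The DM is told $(l,\Lambda,\Lambda z)$. He is told nothing else until the first *violation*, that is, the first main stage with $j_t\ne\chi_z(t)$. From then on he sees all past states.

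Let adviser $z'$ earn $\chi_{z'}(t)j_t$ in the main stages and $0$ before them. Let nature choose $z$ uniformly and commit no violation. Adviser $z$ earns $K$ in total. The DM's posterior is uniform on at least four orthogonal rows, so by the Cauchy–Schwarz inequality he earns at most $\sum_t|\mathbf E[j_t\mid h_t]|\le K/2$ in expectation. Hence every strategy has $\mathbf ER^z\ge1/4$ against some $z$.

**Lemma 4.** *In Example 2, $\rho_n=O(\log L/L)=O(\log\log K/\log K)$.*

The proof is in the Appendix.

### 4.2 Deterministic signals

Noise is essential to Example 2. Without it, the structure can be described by a game that involves no priors and no payoffs.

**Definition 6.** *In the* reconstruction game *with $k$ checks, nature chooses a state sequence and dates $1\le u_1\le\dots\le u_k\le n$. Put $u_0=0$. At the $a$-th check the DM knows $u_1,\dots,u_a$ and the signals $s_t$ with $t<u_a$. He names a guess $\hat y_t\in\Delta(M)$ for every $t\in(u_{a-1},u_a]$. His loss is $\frac1n\sum_{t\le u_k}|y_t-\hat y_t|_1$. Let $\beta_n(k)$ be the smallest loss he can guarantee, and let*
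$$\lambda_n=\max_k\ \beta_n(k)/\sqrt k .$$

The function $\beta_n$ is non-decreasing and $0<\lambda_n\le2$. For instance, with a constant delay $d<n$ in the leading case, $\beta_n(k)$ is of order $\min\{1,k(d+1)/n\}$ and $\lambda_n$ is of order $\sqrt{(d+1)/n}$.

**Theorem 3.** *For every deterministic structure and every $n$:*

(i) $\lambda_n/20\le\rho_n=O\big(\lambda_n\log(4/\lambda_n)\big)$.

(ii) *With $N=\lceil\lambda_n^{-2}\rceil$, every set $D$ satisfies $\mathcal E_n(D)=O\big(r_D(N)\log 2N\big)$.*

In particular, the regret against $K$ advisers is $O(\lambda_n\log(4/\lambda_n)\sqrt{\log K})$. The theorem follows from two propositions. The first turns a hard reconstruction problem into a hard regret problem.

**Proposition 1.** *For a deterministic structure, $\beta_n(k)\le10\sqrt k\,\gamma_n$.*

**Proof.** Choose $L$ with $k\le2^L-1$ and $2^L\le2k$, and consider $2^L-1$ checks. The loss is convex in the guesses. By the minimax theorem there is a law on state sequences and checks under which every guessing rule has expected loss at least $\beta_n(k)$.

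Let $\mathcal H_a$ be generated by $u_1,\dots,u_a$ and the signals before $u_a$. Let $\mathcal H_{2^L}$ contain everything, and write $y_t^a=\mathbf E[y_t\mid\mathcal H_a]$. Guessing $y^a_t$ at check $a$ is a legitimate rule. Rounding $a$ up successively to a multiple of $2,4,\dots,2^L$ expresses $y_t-y_t^a$ as a telescoping sum. Therefore
$$n\beta_n(k)\le\sum_{l=0}^{L-1}\Delta_l,$$
where $\Delta_l$ is defined as follows. Keep only the indices that are multiples of $2^l$, and renumber them $1,\dots,2Q$, with $Q=2^{L-l-1}$. Call $(u_{a-1},u_a]$ block $a$. Then
$$\Delta_l=\sum_{i=1}^Q\mathbf E\sum_{t\in\text{block }2i-1}|y_t^{2i}-y_t^{2i-1}|_1 .$$
We will show that $\Delta_l\le2\sqrt{2Q}\,n\gamma_n$. Summing this geometric series proves the proposition.

*A random tree.* The root is an atom of $\mathcal H_1$, drawn from the given law. Let $P$ be a node that is an atom of $\mathcal H_{2i-1}$. Draw two atoms $P^+,P^-$ of $\mathcal H_{2i}$, independently, from the law conditional on $P$. If $i<Q$, draw below each of them one atom of $\mathcal H_{2i+1}$ from the law conditional on it. These are the next nodes. Each $\epsilon\in\{\pm1\}^Q$ selects a branch that ends in a state sequence. For fixed $\epsilon$, this branch has the original law.

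*A strategy of nature.* Fix the tree. Nature draws $\epsilon$ uniformly and plays the selected sequence. Because signals are deterministic, they coincide with those specified by the atoms on the branch. During block $2i-1$ nature sends the message $\epsilon_{<i}=(\epsilon_1,\dots,\epsilon_{i-1})$, and at other stages it sends a blank.

In block $2i-1$ the record carries exactly the information $\epsilon_{<i}$. Indeed, this string determines the node $P$ and the earlier messages, and $P$ determines the signals so far. In that block put
$$f_t(h_t,m)=\mathrm{sign}\big(y^{2i}_t(P^+)(m)-y^{2i}_t(P^-)(m)\big),$$
and put $f_t=0$ outside the odd blocks. Let $F_i$ be the sum of $f_t(y_t)$ over block $2i-1$, and let $Z=\mathrm{sign}\sum_i\epsilon_i$. Then
$$n\gamma_n\ge\mathbf E\Big[Z\sum_tf_t(\xi_t)\Big]=\sum_{i=1}^Q\mathbf E\big[(Z-\mathbf E[Z\mid\epsilon_{<i}])F_i\big]. \tag{8}$$

*Averaging over the tree.* Fix $\epsilon$. Given $P$, $P^+$ and $P^-$, the mean of $y_t$ at the end of the branch is $y_t^{2i}(P^{\epsilon_i})$. By the symmetry between $P^+$ and $P^-$, the mean of $F_i$ is $\epsilon_iG_i/2$, where
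$$G_i=\mathbf E\sum_{t\in\text{block }2i-1}|y_t^{2i}(P^+)-y_t^{2i}(P^-)|_1$$
does not depend on $\epsilon$. Jensen's inequality gives $\sum_iG_i\ge\Delta_l$. Khintchine's inequality gives $\mathbf E[Z\epsilon_i]=\mathbf E|\sum_a\epsilon_a|/Q\ge1/\sqrt{2Q}$. Averaging (8) over the tree thus yields $n\gamma_n\ge\Delta_l/(2\sqrt{2Q})$. ■

For the converse, we run the reconstruction game at several scales. The checks occur whenever the DM's belief about the relevant direction has moved.

**Proposition 2.** *Let the structure be deterministic. Put $\delta_l=2^{1-l}$, and let $k_1,\dots,k_L$ be integers with $r_D(k_l)\le\delta_l/6$. Then*
$$\mathcal E_n(D)\le\delta_L+6\sum_{l=1}^L\delta_l\,\beta_n(k_l).$$

**Proof.** By Lemma 1 it suffices to bound $\mathbf E\|Y(f)\|$ for fixed $\tau$ and $D$-valued $f$. Let $Z$ be a linear functional of norm at most $1$, depending on the play, with $\langle Z,Y(f)\rangle=\|Y(f)\|$. Let $D_0\subset D$ be the finite set of vectors $\pm f_t(h,m)$. For a functional $z$, put $\|z\|_*=\max_{w\in D_0}\langle z,w\rangle$.

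*Continuous beliefs.* Let $h_{n+1}$ denote the whole play, and assign distinct unit vectors $e(h)$ to the possible records. During the time interval $[t,t+1)$, reveal the path $v\mapsto v\,e(h_{t+1})+W^t_v$, where $W^t$ is an independent Brownian motion and $v\in[0,\infty)$ is rescaled to fit the interval. This defines a filtration $(\mathcal G_\theta)_{1\le\theta\le n+1}$, starting from $h_1$. By Bayes' formula and the law of large numbers, the posterior over plays is continuous in $\theta$. At each integer $t$, $\mathcal G_t$ contains $h_t$ and the posterior is the one given $h_t$. Put $Z_\theta=\mathbf E[Z\mid\mathcal G_\theta]$. Then
$$\mathbf E\|Y(f)\|=\frac1n\sum_t\mathbf E\langle Z-Z_t,f_t(y_t)\rangle .$$

*Chaining.* Fix $t$. Let $T_0=n+1$. For $l\ge1$, let $T_l$ be the first time $\theta\ge t$ with $\|Z_\theta-Z_t\|_*\ge\delta_l$, or $n+1$ if there is none. Then $T_L\le\dots\le T_0$ and $\|Z_{T_l}-Z_t\|_*\le\delta_l$. If $\hat y^l_t$ is any $\mathcal G_{T_l}$-measurable guess, optional stopping gives
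$$\mathbf E\langle Z_{T_{l-1}}-Z_{T_l},f_t(y_t)\rangle=\mathbf E\langle Z_{T_{l-1}}-Z_{T_l},f_t(y_t-\hat y_t^l)\rangle\le3\delta_l\,\mathbf E|y_t-\hat y^l_t|_1 .$$
Also $\langle Z_{T_L}-Z_t,f_t(y_t)\rangle\le\delta_L$. It therefore suffices to find, for each $l$, such guesses with
$$\frac1n\sum_t\mathbf E|y_t-\hat y_t^l|_1\le2\beta_n(k_l). \tag{9}$$

*The guesses.* Fix $l$ and write $k=k_l$. Let $\theta_0=1$. Let $\theta_a$ be the first time after $\theta_{a-1}$ at which $Z_\theta$ has moved by $\delta_l/3$ from $Z_{\theta_{a-1}}$, or $n+1$ if there is none. Each $\theta_a<n+1$ with $a\ge1$ is treated as a check at date $\lfloor\theta_a\rfloor$.

Group these checks into consecutive batches of $k$. For each batch, start a fresh copy of an optimal reconstruction rule. Given $t$, consider the first $\theta_a\ge t$ with $a\ge1$. If $\theta_a<n+1$, let $\hat y_t^l$ be the guess made at that check. Otherwise let $\hat y^l_t=y_t$. Between two consecutive times $\theta_a$, any two values of $Z_\theta$ differ by at most $2\delta_l/3$. Hence this $\theta_a$ is at most $T_l$, and the guess is measurable as required.

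The reconstruction rule works for every choice of checks. Each non-empty batch therefore contributes at most $\beta_n(k)$ on every path, an incomplete batch being padded with checks at $n$.

To count the batches, choose a $\mathcal G_{\theta_a}$-measurable $w_a\in D_0$ that attains $\|Z_{\theta_a}-Z_{\theta_{a-1}}\|_*$. Condition on any event determined at the start of a batch, and sum over the $k$ indices of that batch:
$$\mathbf E\sum_a\|Z_{\theta_a}-Z_{\theta_{a-1}}\|_*=\mathbf E\Big\langle Z,\sum_a\big(w_a-\mathbf E[w_a\mid\mathcal G_{\theta_{a-1}}]\big)\Big\rangle\le k\,r_D(k)\le k\delta_l/6 .$$
If the batch is completed, the sum on the left equals $k\delta_l/3$. So each batch is completed with conditional probability at most $1/2$. The expected number of non-empty batches is at most $2$, which proves (9). ■

We need one more fact, proved in the Appendix.

**Lemma 5.** *If $k\le N$, then $\sqrt k\,r_D(k)\le5\sqrt N\,r_D(N)$.*

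**Proof of Theorem 3.** We begin with (ii). Rescale so that $\sup_{w\in D}\|w\|=1$. Then $r_D(1)\ge1$, and Lemma 5 gives $r_D(N)\ge1/(5\sqrt N)$. If $r_D(N)>1/3$, the claim follows from $\mathcal E_n(D)\le2$.

Otherwise, let $L\ge0$ be the largest integer with $\delta_L\ge6r_D(N)$. Then $\delta_L<12r_D(N)$ and $L\le\log_22N$. For $1\le l\le L$, let $k_l$ be the least integer with $r_D(k_l)\le\delta_l/6$. We have $2\le k_l\le N$ and $\delta_l<6r_D(k_l-1)$. By Lemma 5,
$$\delta_l\,\beta_n(k_l)\le\lambda_n\delta_l\sqrt{k_l}=O\big(\lambda_n\sqrt N\,r_D(N)\big)=O(r_D(N)).$$
Proposition 2 now gives (ii).

The upper bound in (i) is (ii) for the Euclidean ball, combined with $\rho_n\le2\mathcal E_n$. The lower bound follows from Proposition 1 and $\gamma_n\le2\rho_n$. ■

For deterministic signals, this gives a converse to the idea in [13] that the DM should identify almost all of the past.

**Corollary 1.** *For a deterministic structure, let $d_n$ be the maximum of $\sum_{t\le u}|y(j_t)-y(j'_t)|_1$ over all $u\le n$ and all pairs of state sequences that produce the same signals before stage $u$. The conditions of Theorem 1 hold if and only if $d_n=o(n)$.*

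**Proof.** Clearly $d_n/2n\le\beta_n(1)\le d_n/n$. Also $\beta_n(k)\le\min\{2,k\beta_n(1)\}$, so $\beta_n(1)\le\lambda_n\le\sqrt{2\beta_n(1)}$. Apply Theorems 2(i) and 3(i). ■

## 5 Application: Internal and external regret

We now consider payoffs that depend only on the side decision and the outcome. The structure is passive, there are no messages, and the horizon is infinite. The set $B$ is finite and the DM may randomize. All guarantees are required to hold almost surely for every state sequence.

As in [13], a strategy is *$\varepsilon$-internal regret free* if the average gain from replacing any one decision by another has upper limit at most $\varepsilon$. Write $\bar y_n=\frac1n\sum_{t\le n}y_t$.

**Theorem 4.** *For a passive structure the following are equivalent.*

(i) *There are estimates $\hat y_n$, possibly randomized and based on $s_1,\dots,s_n$, with $\hat y_n-\bar y_n\to0$.*

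(ii) *For every payoff function $x:B\times M\to\mathbb R^d$, every closed convex $C$ that satisfies Blackwell's condition, and every $\varepsilon>0$, the DM can guarantee $\limsup\mathrm{dist}(\bar x_n,C)\le\varepsilon$.*

(iii) *For every payoff function $U:B\times M\to\mathbb R$ and every $\varepsilon>0$, the DM has an $\varepsilon$-internal regret free strategy.*

**Proof.** *(i) implies (ii).* Assume $|x|\le1$. Fix $\delta>0$, and put $n_0=0$, $n_1=1$ and $n_k=\lceil(1+\delta)n_{k-1}\rceil$. Let $\hat q_k$ be the projection onto $\Delta(M)$ of
$$\frac{n_k\hat y_{n_k}-n_{k-1}\hat y_{n_{k-1}}}{n_k-n_{k-1}}.$$
It differs from the average of $y_t$ over the block $(n_{k-1},n_k]$ by $o(1)$.

In block $k$ the DM draws his decisions independently from one mixture $\nu_k\in\Delta(B)$. Let $\bar z_k$ be the average of $x(\nu_1,\hat q_1),\dots,x(\nu_k,\hat q_k)$, weighted by block lengths, and let $\Pi_k$ be its closest point in $C$. Blackwell's condition, in its primal form [4], provides $\nu_{k+1}$ such that
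$$\langle\bar z_k-\Pi_k,\ x(\nu_{k+1},q)-\Pi_k\rangle\le0\quad\text{for all }q\in\Delta(M).$$
With $\alpha_k=1-n_{k-1}/n_k$, this yields
$$|\bar z_k-\Pi_k|^2\le(1-\alpha_k)^2|\bar z_{k-1}-\Pi_{k-1}|^2+16\alpha_k^2 .$$
Since $\alpha_k\to\delta/(1+\delta)$, the upper limit of the left side is at most $16\delta$. By the strong law for martingales, $\bar x_{n_k}-\bar z_k\to0$. Within a block the average payoff moves by at most $2\delta+o(1)$. A small $\delta$ gives (ii).

*(ii) implies (iii).* Apply (ii) to the vector of internal regrets and the non-positive orthant.

*(iii) implies (i).* Let $B$ be a finite $\delta$-net of $\Delta(M)$, and let $U(b,m)=2b(m)-|b|^2$. Take $\varepsilon=\delta^2/|B|$. Suppose that up to time $n$ the decision $b$ was chosen with frequency $w_b$, and that the average of $y_t$ at those stages is $\bar y^b$. Replacing $b$ by the net point closest to $\bar y^b$ gains at least $w_b(|b-\bar y^b|^2-\delta^2)$. Hence
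$$\limsup\sum_bw_b|b-\bar y^b|^2\le2\delta^2,$$
and the average decision is eventually within $2\delta$ of $\bar y_n$.

The DM can simulate all these strategies on the same signals. He thus has estimates $\hat y^k_n$ with $\limsup_n|\hat y^k_n-\bar y_n|\le2^{-k}$ for every $k$. At time $n$, use the largest $k\le n$ such that $|\hat y_n^i-\hat y_n^k|\le2^{2-i}$ for all $i\le k$. Each fixed $k$ eventually qualifies, and from then on the error is at most $6\cdot2^{-k}$. ■

By Example 1, the condition of Theorem 4 does not imply that of Theorem 1. The next example shows that external regret requires still less information.

**Example 3.** Let $J=M=\{0,1\}$, and divide the stages into triples. As long as every triple begins with the states $0,1$, the DM is told nothing. From the first violation of this pattern on, monitoring is perfect. The sequences $010\,010\dots$ and $011\,011\dots$ produce the same signals, so condition (i) of Theorem 4 fails.

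Nevertheless, every decision problem has a strategy with no external regret. Let $\ell(b,j)=\max_{b'}U(b',j)-U(b,j)\ge0$, and let $b^\circ$ minimize $\ell(b,0)+\ell(b,1)$. Until a violation, the DM plays a best response to $0$, then a best response to $1$, and then $b^\circ$. For every $b$, his loss in such a triple is at most
$$\ell(b^\circ,0)+\ell(b^\circ,1)\le\ell(b,0)+\ell(b,1),$$
which is no more than the loss of $b$ in that triple. After a violation he switches to Hannan's strategy.

**Remark 1.** *In Example 3 the gains at predictable stages pay for ignorance at the others. This is why regret against constant decisions does not measure information in the way that internal regret and regret against advisers do. We leave open whether the logarithmic factor in Theorem 3(ii) can be removed, and which summability conditions give almost sure versions of Theorems 1–3.*

## 6 Appendix

**Proof of Lemma 3.** We first bound the value of any piece of hidden information. Let $Z$ be a random variable with at most $K$ values. For each value $z$, put $f^z_t(h,m)=\mathrm{sign}\,\mathbf E[\xi_t(m)\mid h_t=h,Z=z]$. By Lemma 2,
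$$\frac1n\sum_t\mathbf E\big|\mathbf E[\xi_t\mid h_t,Z]\big|_1=\mathbf E\,Y(f^Z)\le\Big(\sum_z\mathbf E\,Y(f^z)^2\Big)^{1/2}\le\sqrt K\,W. \tag{10}$$

Divide the first $k\lfloor n/k\rfloor$ stages into $k$ consecutive blocks of equal length. The remaining stages contribute at most $2k/n$ to $\|Y(f)\|$. Draw a date $T_a$ uniformly from block $a$, independently of the play and of the other dates. Then draw outcomes $m_a$ from $y_{T_a}$, independently given the play and the dates. Put $w_a=f_{T_a}(h_{T_a},m_a)\in D$. By Jensen's inequality,
$$\mathbf E\|Y(f)\|\le\frac{2k}n+\mathbf E\Big\|\frac1k\sum_a\big(w_a-f_{T_a}(q_{T_a})\big)\Big\|.$$

Fix the dates. For $a\le k$, let $\mathcal G_{a-1}$ be generated by $h_{T_a}$ and $m_1,\dots,m_{a-1}$, and let $\mathcal G_k$ contain everything. The sequence $(w_a)$ is adapted to this filtration. The last expectation is therefore at most
$$r_D(k)+\frac1k\sum_a\mathbf E\big|\mathbf E[\xi_{T_a}\mid h_{T_a},m_1,\dots,m_{a-1}]\big|_1 .$$

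For $t$ in block $a$, the quantity $\mathbf E|\mathbf E[\xi_t\mid h_t,m_1,\dots,m_{a-1}]|_1$ depends only on $t$ and $T_1,\dots,T_{a-1}$. For any $T_a,\dots,T_k$, it can only increase if we condition on $Z=(m_1,\dots,m_k)$ instead. Average over the dates and apply (10) with $K=|M|^k$. Since $k\lfloor n/k\rfloor\ge n/2$, the second term averages to at most $2|M|^{k/2}W$. ■

**Proof of Lemma 4.** By (7) it suffices to bound $\gamma_n$. Fix $\tau$ and put $\bar j_t=\mathbf E[j_t\mid h_t]$. With two outcomes, $nY(f)=\sum_tw_t(j_t-\bar j_t)$ for weights $w_t\in[-1,1]$ that depend on the record.

The first $L+2$ stages contribute at most $2(L+2)$. The terms after the first violation are orthogonal, and contribute at most $\sqrt n$ in expectation. Both amounts are $O(K/L)$. We may thus assume that $w$ is *admissible*, meaning that it vanishes at all these stages.

Divide the main stages into $L$ blocks of length $K/L$. Let $\mu_a$ be the posterior law of $z$ at the first stage of block $a$, and let $\mu_{L+1}$ be its law given $h_n$. If some $z^*$ has $\mu_a(z^*)>1/2$, put $e_t=\chi_{z^*}(t)$ throughout block $a$. Otherwise put $e_t=0$ there.

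Write $j_t-\bar j_t=(j_t-e_t)-(\bar j_t-e_t)$. We have
$$\mathbf E\big[|w_t|\,|\bar j_t-e_t|\big]=\mathbf E[w'_t(j_t-e_t)],$$
where $w'_t=|w_t|\,\mathrm{sign}(\bar j_t-e_t)$ is again admissible. Replacing $j_t$ by $\chi_z(t)$ changes only the term at the violation. It therefore suffices to prove, for every admissible $w$, that
$$\sum_{a=1}^L\mathbf E\Big|\sum_{t\in\text{block }a}w_t(\chi_z(t)-e_t)\Big|=O\Big(\frac KL\log L\Big). \tag{11}$$

*The posterior of the true index is rarely intermediate.* Put $\eta=L^{-4}$ and $\zeta_a=\mathbf E[(1-\mu_a(z))\mathbf 1_{\mu_a(z)>\eta}]$. We claim that $\zeta_a\le(6\log_2L+3)/L$.

The record consists of $(l,\Lambda,\Lambda z)$ and a part determined by nature's choices, which are independent of $(l,\Lambda)$. Condition on the latter part, and let $\mu$ be the resulting law of $z$. Then $\mu_a(z)=\mu(z)/\mu(F)$, where $F=\{z':\Lambda z'=\Lambda z\}$. There are three cases.

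- If $\mu(z)\ge L2^{-l}$, then the mean of $1-\mu_a(z)$ over $\Lambda$ is at most $2^{-l}/\mu(z)\le1/L$.
- If $\mu(z)\le L^{-5}2^{-l}$, then $\mu_a(z)>\eta$ forces $\mu(F)<2^{-l}/L$. This has probability at most $1/L$, because $\Lambda$ has at most $2^l$ fibers.
- For each $z$, at most $6\log_2L+1$ values of $l$ fall in neither case.

This proves the claim.

*Blocks with a dominant index.* Such a block contributes nothing to (11) unless $z\ne z^*$. Since $\mu_a(z^*)>1/2$, we have $1-\mu_a(z^*)\le2\mu_a(z^*)(1-\mu_a(z^*))$. The expected contribution of block $a$ in this case is thus at most $4\zeta_aK/L$.

*Other blocks.* Call $z'$ *listed* if $|\sum_{t\in\text{block }a}w_t\chi_{z'}(t)|>K/L^2$. By orthogonality, the squares of these sums add up to at most $K^2/L$, so at most $L^3$ indices are listed. The list is determined by the record that defines $\mu_{a+1}$. Hence
$$\Pr(z\text{ is listed},\ \mu_{a+1}(z)\le\eta)\le L^3\eta=1/L .$$
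Moreover,
$$\Pr(\eta<\mu_{a+1}(z)\le3/4)\le4\zeta_{a+1},$$
$$\Pr(\mu_a(z)\le1/2,\ \mu_{a+1}(z)>3/4)\le16\,\mathbf E|\mu_{a+1}-\mu_a|^2 .$$
The expected contribution of block $a$ in this case is therefore at most
$$\frac KL\Big(\frac2L+4\zeta_{a+1}+16\,\mathbf E|\mu_{a+1}-\mu_a|^2\Big).$$

Finally, $(\mu_a)$ is a martingale of probability vectors, so $\sum_a\mathbf E|\mu_{a+1}-\mu_a|^2\le1$. Summing over the blocks gives (11). ■

**Proof of Lemma 5.** Let $\Phi(k)$ be the supremum of $\mathbf E\|\sum_{a\le k}\epsilon_aw_a\|$, where the $\epsilon_a$ are independent fair signs and $w_a\in D$ is a function of $\epsilon_1,\dots,\epsilon_{a-1}$. Since $D$ is symmetric, $\Phi(k)\le k\,r_D(k)$. The sequential symmetrization theorem of [22] states that $k\,r_D(k)\le2\Phi(k)$. By Jensen's inequality, $\Phi$ is non-decreasing.

Let $v$ be the largest odd integer not exceeding $N/k$, so that $v\ge N/3k$. Take a sequence as in the definition of $\Phi(k)$. Use each $w_a$ for $v$ consecutive signs, and let the sign of their sum play the role of $\epsilon_a$. The absolute values of these sums are independent of their signs, and by Khintchine's inequality have mean at least $\sqrt{v/2}$. Jensen's inequality gives $\Phi(kv)\ge\sqrt{v/2}\,\Phi(k)$. Therefore
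$$N\,r_D(N)\ge\Phi(kv)\ge\sqrt{\frac N{6k}}\cdot\frac{k\,r_D(k)}2,$$
and the lemma follows from $2\sqrt6<5$. ■
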